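# Sphere-Packing and Cutoff-Rate Bounds for Strategic Communication with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the tolerance of an $\varepsilon$-Nash equilibrium may vanish with the blocklength $n$ in the cheap talk game of Le Treust and Tomala. We take a uniform source and a family of games in which the decoder may abstain at an arbitrarily small cost, while the encoder benefits from abstention. The equilibrium capacity is the supremum of the rates at which each of these games has $e^{-nE}$-Nash equilibria that convey the source with vanishing distortion. First, for the $q$-ary symmetric channel and deterministic encoders, this capacity equals the inverse of the sphere-packing exponent, for every $E>0$. Second, on the same channel, stochastic encoders add at most $E$ to it. For exact equilibria, they raise it from zero to a value between half the cutoff rate and the cutoff rate. Third, on every channel with full support and positive capacity, the gap to Shannon's capacity is of order $\sqrt E$ as $E\to0$, and it is positive for exact equilibria.

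## I. Introduction

When neither the encoder nor the decoder can commit, a code is usable only if neither of them gains by leaving it. Crawford and Sobel [1] studied this requirement for unrestricted messages. Le Treust and Tomala [2] imposed it on block codes for a noisy channel. Their Theorem 4 proposes a single-letter region $\mathcal N$ for the $\varepsilon$-Nash distortions, when first $n\to\infty$ and then $\varepsilon\to0$. Their Conjecture 1 asks whether the two limits can be exchanged. The channel enters $\mathcal N$ only through its capacity.

Hernández and von Stengel [3] showed that receiver-optimal codes are exact equilibria when both players want correct decoding. We consider instead a sender with state-independent preferences, as in Lipnowski and Ravid [4]. In dynamic games with noiseless messages, exact and approximate equilibria are known to differ for such a sender, see Kuvalekar, Lipnowski and Ramos [5] and Jain [6]. These works do not relate the tolerance to the transmission rate.

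In this paper, we quantify that relation for a family of games with abstention. On symmetric channels, we find the exact trade-off for deterministic encoders and bound it from both sides for stochastic encoders. Above the cutoff rate and below capacity, the tolerance can be made exponentially small, but its exponent is bounded once abstention is cheap enough. No theorem of [2] is used in the proofs.

## II. System model

All alphabets are finite and logarithms are natural. We write $D(\cdot\|\cdot)$ for the divergence, also between two Bernoulli parameters, $h$ for the binary entropy, and $d_H$ for the Hamming distance.

The source $U^k$ is uniform on $\mathcal U^k$, with $|\mathcal U|\ge2$. The memoryless channel $\mathcal T$ has rows $\mathcal T_x\in\Delta(\mathcal Y)$ and capacity $C$. The strategies are $\sigma:\mathcal U^k\to\Delta(\mathcal X^n)$ and $\tau:\mathcal Y^n\to\Delta(\mathcal V^k)$. At rate $R>0$ we take $k=\lceil nR/\log|\mathcal U|\rceil$. The model of [2], where $k=n$, is the case $R=\log|\mathcal U|$.

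**Definition 1.** For $\eta\in(0,\frac12)$, the game $\Gamma_\eta$ has actions $\mathcal V=\mathcal U\cup\{\mathsf a,\mathsf b\}$ and the following distortions.

| | guess $v\in\mathcal U$ | abstention $\mathsf a$ | abstention $\mathsf b$ |
|---|---|---|---|
| $d_{\mathsf d}(u,v)$ | $\mathbf 1\{u\ne v\}$ | $\eta$ | $\eta$ |
| $d_{\mathsf e}(u,v)$ | $2$ | $0$ | $1$ |

We denote by $d^n_{\mathsf e}(\sigma,\tau)$ and $d^n_{\mathsf d}(\sigma,\tau)$ the expected distortions per source symbol. As in [2], the pair $(\sigma,\tau)$ is an *$\varepsilon$-Nash equilibrium* if no player can lower its own distortion by more than $\varepsilon$ through a unilateral deviation.

**Definition 2.** Let $E\in(0,\infty]$. A rate $R>0$ is *$E$-achievable* if, for every $\eta\in(0,\frac12)$, the game $\Gamma_\eta$ has $e^{-nE}$-Nash equilibria $(\sigma_n,\tau_n)$ for all large $n$, with $d^n_{\mathsf d}(\sigma_n,\tau_n)\to0$.

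We denote by $C_{\mathsf{sto}}(E)$ the supremum of these rates, with $\sup\emptyset=0$. We denote by $C_{\mathsf{det}}(E)$ the same supremum when $\sigma_n$ must be deterministic. The value $E=\infty$ stands for exact equilibria.

If $k=n$ and $\log|\mathcal U|\le C$, the lossless pair $(D_{\mathsf e},D_{\mathsf d})=(2,0)$ belongs to $\mathcal N$ for every $\eta$. Indeed, take $W=V=U$ in [2, Definition 9]. The decoder's distortion is zero, and the encoder's distortion depends only on the law of $V$.

**Definition 3.** Let $q\ge2$, $\bar p=1-1/q$ and $0<p<\bar p$. The *$q$-ary symmetric channel* reproduces its input with probability $1-p$, and outputs each other letter with probability $p/(q-1)$. Its capacity is $D(p\|\bar p)$. We put $\lambda=\log\frac{(1-p)(q-1)}{p}>0$, so that $\mathcal T^n(y^n|x^n)=(1-p)^ne^{-\lambda d_H(x^n,y^n)}$.

## III. Deterministic encoder: sphere-packing exponent

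**Definition 4.** For $E\in(0,\infty]$, we define
$$\delta_E=\max\{\delta\in[p,\bar p]:D(\delta\|p)\le E\},\qquad R_{\mathsf{sp}}(E)=D(\delta_E\|\bar p).$$

The function $R_{\mathsf{sp}}$ is the inverse of the sphere-packing exponent [7], [8]. It vanishes for $E\ge D(\bar p\|p)$.

**Theorem 1 (Deterministic encoder).** *For the $q$-ary symmetric channel and every $E\in(0,\infty]$,*
$$C_{\mathsf{det}}(E)=R_{\mathsf{sp}}(E).$$

The converse is proved in App. B. The encoder deviates by adding noise, which raises the crossover probability to some $\delta<\delta_E$. The tolerance is so small that the decoder must remain nearly Bayesian on the resulting outputs. Lemma 1 then shows that, at too high a rate, the decoder must often abstain, so the deviation is profitable. The achievability is proved in App. C, and there the encoder plays an exact best response.

**Remark 1.** Neither direction follows from the classical bounds on the error probability. An equilibrium with tiny tolerance may have a much larger error probability, so the classical sphere-packing converse does not apply. In the other direction, the reliability function is strictly below the sphere-packing exponent at low rates [7], whereas Theorem 1 holds at all rates.

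## IV. Stochastic encoder: cutoff rate

**Definition 5.** Let $\delta^\star\in(p,\bar p)$ solve $D(\delta^\star\|p)=D(\delta^\star\|\bar p)$, and let $R^\star$ be the common value. The cutoff rate is
$$R_0=\min_{\delta\in[p,\bar p]}\big[D(\delta\|\bar p)+D(\delta\|p)\big]=-2\log\Big(\sqrt{p\bar p}+\sqrt{(1-p)/q}\Big).$$

Evaluating the bracket at $\delta^\star$ gives $R_0\le2R^\star$.

**Theorem 2 (Stochastic encoder).** *For the $q$-ary symmetric channel and every $E\in(0,\infty]$,*
$$\max\{R_{\mathsf{sp}}(E),R^\star\}\le C_{\mathsf{sto}}(E)\le\min_{\delta\in[p,\delta_E]}\big[D(\delta\|\bar p)+D(\delta\|p)\big].$$
*In particular, $C_{\mathsf{sto}}(E)\le R_{\mathsf{sp}}(E)+E$, and exact equilibria satisfy*
$$R_0/2\le R^\star\le C_{\mathsf{sto}}(\infty)\le R_0.$$

The proof is in App. B and C. In the exact equilibria that we construct, only one message is encoded at random. It is sent through the inputs, away from the codebook, that the encoder finds most profitable. By Bayes' rule, the decoder attributes the resulting outputs to this message and rarely abstains on them.

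We do not determine $C_{\mathsf{sto}}(E)$ exactly for fixed $q$. The bounds for exact equilibria do meet when the alphabet grows.

**Remark 2.** Fix $p$ and let $q\to\infty$. The equation for $\delta^\star$ reads $\delta^\star\log(\bar p/p)=(1-\delta^\star)\log(q(1-p))$, so $\delta^\star\to1$. Hence $R^\star$ and $R_0$ have the same limit, and
$$C_{\mathsf{sto}}(\infty)\to\log(1/p),\qquad\text{whereas}\qquad C\sim(1-p)\log q.$$

**Remark 3.** Take a binary source, $k=n$, $q=4$ and $p=1/10$. Then $R_0\approx0.58<\log2<C\approx0.95$. With deterministic encoders, the critical exponent for approaching $(2,0)\in\mathcal N$ in all the games $\Gamma_\eta$ is $E\approx0.036$. With stochastic encoders it is at most $0.055$, as the choice $\delta=0.212$ shows. In particular, [2, Conjecture 1] fails for small $\eta$.

## V. Channels with full support: gap to capacity

**Theorem 3 (Full support).** *Suppose that $C>0$ and $\mathcal T_x(y)>0$ for all $x,y$. There are $c_1,c_2>0$, depending only on $\mathcal T$, such that for every $E\in(0,\infty]$,*
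$$C-c_1\sqrt E\le C_{\mathsf{det}}(E)\le C_{\mathsf{sto}}(E)\le C-c_2\min\{\sqrt E,1\}.$$

The upper bound is proved in App. B and the lower bound in App. C.

**Remark 4.** The three converses are quantitative. If $R$ exceeds the upper bound, then for all small $\eta$ and all large $n$, every equilibrium concerned has $d^n_{\mathsf d}>\eta^2$. They also hold with a single abstention action. Our constructions for Theorems 1 and 2 do use the decoder's indifference between $\mathsf a$ and $\mathsf b$.

## Appendix A. Preliminary results

From now on, $x,y,X,Y$ denote sequences of length $n$, except when $x$ indexes a row of a channel. We write $\mathbb P_x$ and $\mathbb E_x$ when $Y$ is the output of $\mathcal T^n$ for the input $x$. The three lemmas below are proved in App. D.

**Lemma 1 (Two samples).** *Let $Y$ have independent coordinates and let $\theta>0$. Let $\pi(z|y)$ be a kernel such that $\pi(z|y)\ge\theta\pi(z|y')$ whenever $d_H(y,y')=1$. Given $Y$, draw $Z$ and $Z'$ independently from $\pi(\cdot|Y)$, and put $J=I(Z';Y|Z)$. Then*
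$$I(Z;Y)\le\frac2\theta\Big(J+\sqrt{2nJ}\Big).$$

The hypothesis on $\pi$ is differential privacy, which alone gives a bound linear in $n$, see [9]. Lemma 1 gives $o(n)$ as soon as the second sample adds $o(n)$ information. The corresponding regularity of channel outputs is used in [10]. Pairs of posterior samples are a standard tool in Bayesian estimation, see for instance [11].

The next two lemmas concern the symmetric channel. For $\delta\in(p,\bar p)$, we define the rescaled likelihood
$$\Lambda(y|x)=e^{\lambda(n\delta-d_H(x,y))}.$$

**Lemma 2 (Short lists).** *Let $0<R<D(\delta\|\bar p)$. There exist $\beta\in(0,\delta)$ and $L\in\mathbb N$ with the following property. For large $n$ and every integer $1\le M\le e^{nR}$, there is a codebook $\mathcal B$ of size $M$ and minimum distance at least $\beta n$, such that each $x\in\mathcal X^n$ has a list $\mathcal L(x)\subset\mathcal B$ of at most $L$ words with*
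$$\mathbb P_x\Big(\sum_{c\in\mathcal B\setminus\mathcal L(x)}\Lambda(Y|c)>e^{-\beta n}\Big)\le e^{-\beta n}.$$

The method is that of coding against an oblivious adversary [12], [13].

**Lemma 3 (Ties are rare).** *Let $r>0$ and $c\in\mathcal X^n$. Let $\mu$ be a nonnegative measure on the words at distance at least $rn$ from $c$, and put*
$$\pi(y)=\frac{\Lambda(y|c)}{\Lambda(y|c)+\sum_{x'}\mu(x')\Lambda(y|x')}.$$
*Then $\mathbb E_x[\pi(Y)(1-\pi(Y))]\le A/\sqrt n$ for every $x$, where $A$ depends only on $p,q,r$.*

This adapts the classical $O(\sqrt n)$ bound on the total influence of a monotone function [14].

## Appendix B. Converse proofs

### 1) Adding noise

Suppose that all entries of $\mathcal T$ are at least $t_0>0$. Let $\mathcal S$ be a channel whose rows are convex combinations of the rows of $\mathcal T$, and such that
$$\max_xD(\mathcal S_x\|\mathcal T_x)<E.\tag{1}$$
The encoder can simulate $\mathcal S$ by randomizing each input letter independently. If $E=\infty$, we replace it by a finite value that satisfies (1).

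Fix $R>0$ and $\eta\le1/16$. Let $(\sigma,\tau)$ be an $e^{-nE}$-Nash equilibrium with $d^n_{\mathsf d}(\sigma,\tau)\le\eta^2$. Let $X,Y$ be the input and output in equilibrium, and let $\pi(\cdot|y)$ be the posterior law of $U^k$ given $Y=y$.

Let $\tilde Y$ be the output of $\mathcal S^n$ for the input $X$. Given $\tilde Y$, we draw independently $Z,Z'\sim\pi(\cdot|\tilde Y)$ and $\tilde V\sim\tau(\cdot|\tilde Y)$. We claim that, for large $n$,
$$H(Z|\tilde Y)\le n\omega,\qquad I(Z;\tilde Y|X)\le n\omega,\tag{2}$$
where $\omega=\omega(\eta)$ does not depend on $n$ or on the equilibrium, and tends to $0$ with $\eta$.

*The encoder's constraint.* In equilibrium, the expected fraction of abstentions is at most $\eta$, so $d^n_{\mathsf e}(\sigma,\tau)\ge2-2\eta$. Let $\tilde\phi$ be the expected fraction of abstentions in $\tilde V$. Adding noise gives the encoder a distortion of at most $2-\tilde\phi$. Hence
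$$\tilde\phi\le2\eta+e^{-nE}.\tag{3}$$

*The decoder's constraint.* Let $\ell(y)$ be the decoder's expected distortion when it plays $\tau(\cdot|y)$ against the belief $\pi(\cdot|y)$. Let $\ell^\star(y)\le\eta$ be the smallest possible value. The function $\ell-\ell^\star$ takes values in $[0,1]$, and $\mathbb E[(\ell-\ell^\star)(Y)]\le e^{-nE}$.

Choose $E'$ strictly between the two sides of (1). A change of measure gives
$$\mathbb E[(\ell-\ell^\star)(\tilde Y)]\le e^{n(E'-E)}+\mathbb P\Big(\log\frac{\mathcal S^n(\tilde Y|X)}{\mathcal T^n(\tilde Y|X)}>nE'\Big).$$
By Hoeffding's inequality given $X$, the last term vanishes uniformly in $\sigma$. Hence
$$\mathbb E[\ell(\tilde Y)]\le\eta+o(1).\tag{4}$$

*The two samples are close.* We have $\mathbf 1\{Z_t\ne\tilde V_t\}\le d_{\mathsf d}(Z_t,\tilde V_t)+\mathbf 1\{\tilde V_t\notin\mathcal U\}$. By (3) and (4), $\mathbb E\,d_H(Z,\tilde V)\le4\eta k$ for large $n$, and so $\mathbb E\,d_H(Z,Z')\le8\eta k$. Fano's inequality, applied letter by letter, yields
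$$H(Z'|Z)\le k\big(h(8\eta)+8\eta\log|\mathcal U|\big).\tag{5}$$
Since $H(Z|\tilde Y)=H(Z'|\tilde Y,Z)\le H(Z'|Z)$, the first half of (2) follows.

Changing one letter of $y$ multiplies every $\mathcal T^n(y|x)$ by a factor in $[t_0,1/t_0]$. Thus $\pi$ satisfies the hypothesis of Lemma 1 with $\theta=t_0^2$. Given $X$, the coordinates of $\tilde Y$ are independent. We apply Lemma 1 conditionally on $X$, and then use Jensen's inequality and $I(Z';\tilde Y|Z,X)\le H(Z'|Z)$. With (5), this proves the second half of (2).

### 2) Upper bounds of Theorems 2 and 3

By (2) and data processing,
$$H(Z)=I(Z;X)+I(Z;\tilde Y|X)+H(Z|\tilde Y)\le I(X;\tilde Y)+2n\omega.$$
The kernel $\pi$ maps the law of $Y$ to the uniform law on $\mathcal U^k$, and it maps the law of $\tilde Y$ to the law of $Z$. Therefore
$$k\log|\mathcal U|-H(Z)\le D(\mathcal P_{X\tilde Y}\|\mathcal P_{XY})=\sum_{i=1}^n\mathbb E\,D(\mathcal S_{X_i}\|\mathcal T_{X_i}).$$
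Moreover, $I(X;\tilde Y)\le\sum_i\mathbb E\,D(\mathcal S_{X_i}\|\mathcal Q)$ for every $\mathcal Q\in\Delta(\mathcal Y)$. Together, these bounds give
$$R\le\max_x\big[D(\mathcal S_x\|\mathcal Q)+D(\mathcal S_x\|\mathcal T_x)\big]+2\omega(\eta).\tag{6}$$
If $R$ exceeds the maximum in (6), then for small $\eta$ and large $n$ no $e^{-nE}$-Nash equilibrium has $d^n_{\mathsf d}\le\eta^2$.

For Theorem 2, let $\mathcal Q$ be uniform and let $\mathcal S$ be the symmetric channel with parameter $\delta\in[p,\delta_E)$. Each row $\mathcal S_x$ is a mixture of $\mathcal T_x$ and of the uniform law, which is the average row of $\mathcal T$. Condition (1) holds, and the bracket in (6) equals $D(\delta\|\bar p)+D(\delta\|p)$. The endpoint $\delta_E$ follows by continuity.

For Theorem 3, let $\mathcal Q$ be the capacity-achieving output law, which satisfies $D(\mathcal T_x\|\mathcal Q)\le C$ for all $x$. Take $\mathcal S_x=(1-s)\mathcal T_x+s\mathcal Q$, and put $B=\max\{C,\max_x\chi^2(\mathcal Q\|\mathcal T_x)\}$. Convexity and the inequality $D\le\chi^2$ give
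$$D(\mathcal S_x\|\mathcal Q)\le(1-s)C,\qquad D(\mathcal S_x\|\mathcal T_x)\le s^2B.$$
Thus (6) gives $C_{\mathsf{sto}}(E)\le C-sC/2$ whenever $0\le s<\min\{C/(2B),\sqrt{E/B}\}$. ∎

### 3) Upper bound of Theorem 1

Suppose now that $X=f(U^k)$. Let $\mathcal S$ be the symmetric channel with parameter $\delta\in(p,\delta_E)$. We show that $f(Z)$ is close to $X$.

The source is uniform, so
$$\pi(Z|\tilde Y)=\frac{\mathcal T^n(\tilde Y|f(Z))}{\sum_{u^k}\mathcal T^n(\tilde Y|f(u^k))}\le\frac{\mathcal T^n(\tilde Y|f(Z))}{\mathcal T^n(\tilde Y|X)}.$$
We take logarithms and expectations. Since $\mathbb E\,d_H(\tilde Y,X)=n\delta$, the first half of (2) gives
$$\mathbb E\,d_H(\tilde Y,f(Z))\le n\delta+n\omega/\lambda.\tag{7}$$

If $\tilde Y_i$ and $Z$ were independent given $X$, the probability of $\tilde Y_i\ne f(Z)_i$ would be $\delta+(1-\delta/\bar p)\,\mathbb P(X_i\ne f(Z)_i)$. The $\tilde Y_i$ are independent given $X$, so $\sum_iI(Z;\tilde Y_i|X)\le I(Z;\tilde Y|X)\le n\omega$. Pinsker's inequality then gives
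$$\mathbb E\,d_H(\tilde Y,f(Z))\ge n\delta+(1-\delta/\bar p)\,\mathbb E\,d_H(X,f(Z))-n\sqrt{\omega/2}.\tag{8}$$

By (7) and (8), $\frac1n\mathbb E\,d_H(X,f(Z))$ is bounded by a quantity that vanishes with $\eta$. By Fano's inequality, $H(X|\tilde Y)\le H(X|Z)\le n\omega'$, where $\omega'\to0$ with $\eta$. Hence
$$H(X)\le nD(\delta\|\bar p)+n\omega'.$$
In equilibrium we have $\mathbb E\,d_H(U^k,V^k)\le2\eta k$, so
$$H(X)\ge I(U^k;V^k)\ge k\big((1-2\eta)\log|\mathcal U|-h(2\eta)\big).$$
If $R>D(\delta\|\bar p)$, these two bounds are incompatible for small $\eta$. Letting $\delta\uparrow\delta_E$ concludes the proof. ∎

## Appendix C. Achievability proofs

We begin with Theorem 3. If the decoder always guesses, the encoder is indifferent, and the decoder can gain at most its error probability by deviating. By [8, Sec. 5.6], for each $s\in[0,1]$ there is a code of size $M$ with error probability at most $M^se^{-nE_0(s)}$. Here $E_0$ is smooth, $E_0(0)=0$ and $E_0'(0)=C$.

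Choose $B'\ge C$ such that $E_0(s)\ge sC-B's^2$ on $[0,1]$, and take $s=(C-R)/(2B')$. The error exponent is at least $(C-R)^2/(4B')$. Every positive rate below $C-2\sqrt{B'E}$ is therefore $E$-achievable with deterministic encoders.

We turn to the symmetric channel. Fix $\eta\in(0,\frac12)$, $\delta\in(p,\bar p)$ and $0<R<D(\delta\|\bar p)$. We construct equilibria with $d^n_{\mathsf d}\to0$ in two cases.

- **Case A.** The encoder is deterministic and the tolerance is $e^{-nD(\delta\|p)}$.
- **Case B.** We have $\delta=\delta^\star$ and the equilibrium is exact. For this value of $\delta$, $\Lambda(y|x)=q^n\mathcal T^n(y|x)$.

Case A with $\delta=\delta_E$ gives the lower bound $R_{\mathsf{sp}}(E)$ whenever it is positive. Case B gives the lower bound $R^\star$.

### 1) The strategies

We reserve the last $j=\lceil kn^{-1/4}\rceil$ source symbols and put $\gamma=j/k$, so that $\gamma\ge n^{-1/4}$ and $\gamma\to0$. The encoder ignores the reserved symbols. The other symbols form a message with $M=|\mathcal U|^{k-j}\le e^{nR}$ values.

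Take $\mathcal B$ from Lemma 2, of size $M$ in Case A and $M-1$ in Case B. Put $\kappa=1-p/\bar p$ and $p_s=p+\kappa s$. Under $\mathbb P_x$, the distance $d_H(Y,c)$ is a sum of independent indicators with mean $np+\kappa\,d_H(x,c)$. Choose $r\in(0,\beta]$ and $\rho$ such that $p_r<\rho<\delta$, and define
$$G=\{x:d_H(x,\mathcal B)\ge rn\},\qquad\Pi_0=\rho-p_r.$$
A uniform word lies within distance $\delta n$ of $\mathcal B$ with probability at most $Me^{-nD(\delta\|\bar p)}=o(1)$. Since $r<\delta$, the set $G$ contains all but a vanishing fraction of the inputs.

*Encoder.* In Case A, each message has its own codeword. In Case B, one default message is sent according to a law $\nu\in\Delta(G)$, and each other message has its own codeword. We put $w(y)=0$ in Case A and $w(y)=\sum_x\nu(x)\Lambda(y|x)$ in Case B. With
$$\Sigma(y)=w(y)+\sum_{c\in\mathcal B}\Lambda(y|c),$$
the posterior probability of the codeword $c$ is $\pi_c(y)=\Lambda(y|c)/\Sigma(y)$.

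*Decoder, message positions.* The decoder uses a rule $\tau_0$ that plays Bayes-optimal actions and abstains only through $\mathsf b$. There is one exception: in Case A, it guesses arbitrarily when $d_H(y,\mathcal B)>\delta n$. Let $\phi(y)$ be the expected fraction of message positions at which it abstains. If some message has posterior probability above $1-\eta$, then $\phi(y)=0$.

*Decoder, reserved positions.* The posterior is uniform, so both abstentions are optimal. Let $c(y)$ be a nearest codeword, and let $\alpha\in[0,1]^{\mathcal B}$. The decoder plays $\mathsf a$ with probability
$$\psi(y)=\begin{cases}\alpha_{c(y)}\big(\rho-d_H(y,\mathcal B)/n\big)&\text{if }d_H(y,\mathcal B)\le\rho n,\\ \Pi_0&\text{otherwise,}\end{cases}$$
and it plays $\mathsf b$ with the remaining probability.

The input $x$ gives the encoder the distortion $2-\gamma-\gamma\Pi(x)$, where
$$\Pi(x)=\mathbb E_x\Big[\psi(Y)+\frac{1-\gamma}{\gamma}\phi(Y)\Big].$$
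Thus the encoder seeks to maximize $\Pi$. We put $\Pi^\star=\max_{x\in G}\Pi(x)$.

*Choice of the parameters.* Consider the correspondence on the triples $(\alpha,\nu,\tau_0)$ that sends

- $\alpha_c$ to the projection of $\alpha_c+\Pi^\star-\Pi(c)$ onto $[0,1]$,
- $\nu$ to the set of laws on $\operatorname{argmax}_G\Pi$,
- $\tau_0$ to the set of rules described above for the current $\nu$.

In Case A, the law $\nu$ has no effect. The domain is compact and convex, the values are nonempty and convex, and the graph is closed. By Kakutani's theorem there is a fixed point, and we use it from now on.

### 2) Three estimates

All error terms below are uniform in the input, the codeword and the fixed point.

**Abstention is rare.** For every $x$,
$$\mathbb E_x\big[\phi(Y)\mathbf 1\{\Sigma(Y)\ge e^{-\beta n/2}\}\big]=O(n^{-1/2}).\tag{9}$$
Indeed, suppose that $\phi(Y)>0$, that $\Sigma(Y)\ge e^{-\beta n/2}$, and that the exceptional event of Lemma 2 does not occur. Every message, including the default, has posterior probability at most $1-\eta$. The codewords outside $\mathcal L(x)$ have total posterior probability at most $e^{-\beta n/2}\le\eta/2$. Hence $\sum_{c\in\mathcal L(x)}\pi_c(1-\pi_c)\ge\eta^2/2$. By Lemma 3 and Markov's inequality, this has probability at most $2LA/(\eta^2\sqrt n)$.

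**Distant inputs give distant outputs.** For fixed $s\in(0,r]$ and $d_H(x,\mathcal B)\ge sn$,
$$\mathbb P_x\big(d_H(Y,\mathcal B)\le(p_s-n^{-1/4})n\big)=o(1).\tag{10}$$
For the at most $L$ words of $\mathcal L(x)$, this follows from Hoeffding's inequality. With probability at least $1-e^{-\beta n}$, every other codeword has $\Lambda(Y|c)<1$, that is, $d_H(Y,c)>\delta n$.

**Inputs near a codeword are decoded.** Let $\mathcal G_c=\{y:d_H(y,c)\le\rho n,\ \pi_c(y)>1-\eta\}$. There is $\xi>0$ such that, for large $n$,
$$\mathbb P_x(Y\notin\mathcal G_c)\le e^{\lambda d_H(x,c)-\xi n}.\tag{11}$$
Since $\mathcal T^n(y|x)\le e^{\lambda d_H(x,c)}\mathcal T^n(y|c)$, it is enough to treat $x=c$.

Let $\mathcal A=\{y:d_H(y,c)\le p_{r/2}n\}$. By Hoeffding's inequality, $\mathbb P_c(Y\notin\mathcal A)$ is exponentially small. For $d_H(x',c)\ge rn$, so is
$$\mathbb E_c\Big[\mathbf 1\{Y\in\mathcal A\}\frac{\Lambda(Y|x')}{\Lambda(Y|c)}\Big]=\mathbb P_{x'}(Y\in\mathcal A).$$
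We apply Markov's inequality and Lemma 2. Outside an event of exponentially small probability, $Y\in\mathcal A$ and the following two bounds hold.

- The default message and the words of $\mathcal L(c)\setminus\{c\}$ contribute at most $\frac\eta2\Lambda(Y|c)$ to $\Sigma(Y)$.
- The remaining codewords other than $c$ contribute at most $e^{-\beta n}\le\frac\eta2\Lambda(Y|c)$.

Then $\pi_c(Y)\ge1/(1+\eta)>1-\eta$, which proves (11).

On $\mathcal G_c$ we have $c(y)=c$ and $\phi(y)=0$. Put $r'=\min\{r,\xi/(2\lambda)\}$. For $d_H(x,c)\le r'n$, it follows from (11) that
$$\Pi(x)=\alpha_c\big(\rho-p-\kappa\,d_H(x,c)/n\big)+O\big(n^{1/4}e^{-\xi n/2}\big).\tag{12}$$

### 3) The encoder's incentives

We first show that $\Pi^\star=\Pi_0+o(1)$. With probability $1-o(1)$, a uniform input belongs to $G$ and its output, which is also uniform, satisfies $\psi(Y)=\Pi_0$. Thus $\Pi^\star\ge\Pi_0-o(1)$.

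Conversely, (10) with $s=r$ gives $\mathbb E_x\psi(Y)\le\Pi_0+o(1)$ for $x\in G$. It remains to bound the term in $\phi$.

- In Case A, $\phi(y)>0$ implies $d_H(y,\mathcal B)\le\delta n$, and so $\Sigma(y)\ge1$. By (9), the term is $O(n^{-1/4})$ for every $x$.
- In Case B, $\Pi^\star=\sum_x\nu(x)\Pi(x)$. An input with law $\nu$ produces an output with law $q^{-n}w(y)$. Since $\Sigma\ge w$, this output satisfies $\Sigma(Y)<e^{-\beta n/2}$ with probability at most $e^{-\beta n/2}$. By (9), the $\nu$-average of the term is $O(n^{-1/4})$.

Next, every codeword attains the value $\Pi^\star$. If $\Pi(c)<\Pi^\star$, the fixed point has $\alpha_c=1$, and (12) gives $\Pi(c)=\rho-p+o(1)>\Pi^\star$. If $\Pi(c)>\Pi^\star$, it has $\alpha_c=0$, and (12) gives $\Pi(c)=o(1)<\Pi^\star$. Both are contradictions, so
$$\Pi(c)=\Pi^\star,\qquad\alpha_c=\frac{\Pi_0}{\rho-p}+o(1)\qquad\text{for all }c\in\mathcal B.\tag{13}$$

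Finally, no input does better when $n$ is large.

- If $x\in G$, then $\Pi(x)\le\Pi^\star$ by definition.
- If $1\le d_H(x,c)\le r'n$ for some $c\in\mathcal B$, then (12) and (13) give $\Pi(x)\le\Pi^\star-\alpha_c\kappa/n+O(n^{1/4}e^{-\xi n/2})<\Pi^\star$.
- If $r'n<d_H(x,\mathcal B)<rn$, then $d_H(Y,\mathcal B)\le\rho n$, and hence $\Sigma(Y)\ge1$, except with exponentially small probability. By (9), (10) with $s=r'$, and (13),
$$\Pi(x)\le\Pi_0\,\frac{\rho-p_{r'}}{\rho-p}+o(1)<\Pi^\star.$$

Every input used by the encoder maximizes $\Pi$, so the encoder plays an exact best response.

### 4) The decoder's incentives and distortion

In Case B, the decoder plays a best response at every output. In Case A, it does so unless $d_H(Y,\mathcal B)>\delta n$. By Chernoff's bound, this event has probability at most $e^{-nD(\delta\|p)}$, and the possible gain on it is at most $1$.

In both cases, the decoder guesses the message of $c$ on $\mathcal G_c$. By (11),
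$$d^n_{\mathsf d}\le\gamma+1/M+e^{-\xi n}\to0.$$
This completes the proofs of Theorems 1 and 2. ∎

## Appendix D. Proofs of the lemmas

**Proof of Lemma 1.** We discard the values $z$ with $\pi(z|\cdot)\equiv0$, so that $\pi$ is positive. Define
$$F_i(z,y^i)=\log\frac{\mathbb P(Y_i=y_i\mid Z=z,\,Y^{i-1}=y^{i-1})}{\mathbb P(Y_i=y_i)}.$$
By independence and the chain rule, $I(Z;Y)=\sum_i\mathbb EF_i(Z,Y^i)$.

Fix $i$. Let $\hat Y$ be $Y$ with its $i$-th letter replaced by an independent copy, and draw a fresh sample $\hat Z\sim\pi(\cdot|\hat Y)$. Then $Y_i$ is independent of $(\hat Z,Y^{i-1})$. Thus $\mathbb EF_i(\hat Z,Y^i)$ is minus an average of divergences, and is nonpositive. Since $\pi(\cdot|\hat Y)\le\theta^{-1}\pi(\cdot|Y)$,
$$\mathbb EF_i(Z,Y^i)\le\mathbb E\big|F_i(Z,Y^i)-F_i(\hat Z,Y^i)\big|\le\frac1\theta\,\mathbb E\big|F_i(Z,Y^i)-F_i(Z',Y^i)\big|.$$
Put
$$g_i=\log\frac{\mathbb P(Y_i\mid Z,Z',Y^{i-1})}{\mathbb P(Y_i\mid Z,Y^{i-1})},$$
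and define $g_i'$ by exchanging $Z$ and $Z'$. The last difference equals $g_i'-g_i$, and $g_i$, $g_i'$ have the same law. Their mean is $J_i=I(Z';Y_i|Z,Y^{i-1})$.

For two laws $P,Q$, we have $\sum P\,(\log\frac QP)^+\le\sum(Q-P)^+\le\sqrt{D(P\|Q)/2}$ by Pinsker's inequality. With Jensen's inequality, this gives $\mathbb E|g_i|\le J_i+\sqrt{2J_i}$. Since $\sum_iJ_i=J$, the Cauchy–Schwarz inequality concludes the proof. ∎

**Proof of Lemma 2.** Choose $\beta\in(0,\delta)$ with $5\beta\le D(\delta\|\bar p)-R$, and an integer $L>\beta^{-1}\log q$. Draw $2M$ independent uniform words $c_m$, and define
$$g_x(c)=\mathbb E_x\min\{1,e^{\beta n}\Lambda(Y|c)\}.$$
For a uniform word $c$, the distance $d_H(Y,c)$ is binomial with parameters $(n,\bar p)$. Since $p<\delta<\bar p$, there is $s\in(0,1)$ with $\bar pe^{-s\lambda}/(1-\bar p+\bar pe^{-s\lambda})=\delta$. Using $\min\{1,a\}\le a^s$, we obtain
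$$\mathbb E\,g_x(c_m)\le e^{\beta n}\big[e^{s\lambda\delta}(1-\bar p+\bar pe^{-s\lambda})\big]^n=e^{\beta n-nD(\delta\|\bar p)}.$$

For fixed $x$, the variables $\zeta_m=\min\{1,e^{2\beta n}g_x(c_m)\}$ are independent. They lie in $[0,1]$ and satisfy $\sum_m\mathbb E\zeta_m\le2e^{-2\beta n}\le e^{-\beta n}$. Therefore
$$\mathbb P\Big(\sum_m\zeta_m\ge L\Big)\le e^{-\beta nL}\prod_m\big(1+e^{\beta n}\mathbb E\zeta_m\big)\le e^{1-\beta nL}.$$
By the union bound, with probability $1-o(1)$ we have $\sum_m\zeta_m<L$ for all $q^n$ inputs.

Let $\mathcal L(x)$ consist of the words with $\zeta_m=1$. There are at most $L$ of them, and the sum of $g_x$ over the other words is at most $Le^{-2\beta n}\le e^{-\beta n}$. This sum bounds the probability in the lemma, because $\mathbf 1\{\sum_m a_m>1\}\le\sum_m\min\{1,a_m\}$ for nonnegative $a_m$.

A given word has another word within distance $\beta n$ with probability at most $2Me^{-nD(\delta\|\bar p)}=o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $M$ words have this defect. We keep $M$ words without it, and we restrict the lists to them. ∎

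**Proof of Lemma 3.** Let $s_i(y)$ be the share of the denominator of $\pi(y)$ that comes from the words $x'$ with $x_i'\ne c_i$. The distance assumption gives $\sum_is_i(y)\ge rn(1-\pi(y))$.

Let $y^{(i)}$ be $y$ with its $i$-th letter set to $c_i$. Suppose that $y_i\ne c_i$. Passing from $y$ to $y^{(i)}$ multiplies the likelihood of a word by $e^\lambda$ if its $i$-th letter is $c_i$, and by at most $1$ otherwise. Hence
$$\pi(y^{(i)})\ge\frac{\pi(y)}{1-(1-e^{-\lambda})s_i(y)}\ge\pi(y)+(1-e^{-\lambda})\pi(y)s_i(y).$$

Changing one letter of $y$ changes the product $\pi s_i$ by a factor of at most $e^{4\lambda}$. Also, $\mathbb P_x(Y_i\ne c_i)\ge p$ and $\mathbb P_x(Y_i=c_i)\ge p/(q-1)$. By the independence of the letters,
$$\operatorname{Cov}_x\big(\pi(Y),\mathbf 1\{Y_i=c_i\}\big)=\mathbb P_x(Y_i=c_i)\,\mathbb E_x\big[\pi(Y^{(i)})-\pi(Y)\big]\ge a\,\mathbb E_x[\pi(Y)s_i(Y)],$$
where $a=p^2(1-e^{-\lambda})e^{-4\lambda}/(q-1)$.

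We sum over $i$. The standard deviations of $\pi(Y)$ and of $\sum_i\mathbf 1\{Y_i=c_i\}$ are at most $1/2$ and $\sqrt n/2$. Hence $arn\,\mathbb E_x[\pi(1-\pi)]\le\sqrt n/4$, and we take $A=1/(4ar)$. ∎
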